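\documentclass[a4paper,10pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools,bbm}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\sys}[1]{\mathsf{#1}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\EA}{\mathrm{EA}}
\newcommand{\SR}{\mathrm{SR}}
\newcommand{\type}{\mathrm{type}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\proj}[1]{\lvert #1\rangle\!\langle #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{\Large\bfseries Channel coding against quantum jammers via a least favorable state}
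\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the capacity formulas of Cao, Yao, and Berta for fully quantum arbitrarily varying channels.
The sender and receiver are finite-dimensional, while the jammer has an arbitrary Hilbert space and may entangle its inputs.
We choose one state that nearly minimizes the mutual information of a single channel use, and show that its ordinary pinched likelihood-ratio test works against every jamming state.
This gives explicit codes with exponentially small error, without a generalized asymptotic equipartition property, a de Finetti reduction, a minimax theorem for codes, or a truncation of the jammer.
The same construction achieves the entanglement-assisted capacity, the shared-randomness-assisted capacity for classical inputs, and the regularized shared-randomness-assisted capacity for quantum inputs.
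The converses are the usual reductions to a fixed channel.
\end{abstract}

\section{Introduction}
Blackwell, Breiman, and Thomasian showed that, for a convex family of classical channels and with shared randomness, a jammer who changes the channel at every use does no more harm to the capacity than one who fixes it~\cite{BBT}.
These two models are the arbitrarily varying channel (AVC) and the compound channel.
Quantum versions with a classical jammer were treated in~\cite{AB} for classical-quantum (CQ) channels, and in~\cite{BGW,BJK} with entanglement assistance.

In a \emph{fully quantum arbitrarily varying channel} (FQAVC), the jammer controls the input $\sys E$ of a channel $\cN_{\sys{AE}\to\sys B}$ and may entangle it across uses.
For finite-dimensional $\sys E$, de Finetti reductions turn compound codes into FQAVC codes, both with shared randomness~\cite{BDNW} and with shared entanglement~\cite{Belzig}.
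Cao, Yao, and Berta~\cite{CYB} removed the restriction on $\sys E$.
For finite-dimensional $\sys A$ and $\sys B$, they proved that
\begin{equation}\label{eq:intro}
C^{\EA}_{\mathrm{fqavc}}(\cN)=C^{\EA}_{\mathrm{comp}}(\cN)
=\adjustlimits\sup_{\rho}\inf_{\sigma_{\sys E}}
I(\sys R:\sys B)_{(\id\otimes\cN)(\proj{\rho}_{\sys{RA}}\otimes\sigma_{\sys E})},
\end{equation}
where $\ket\rho$ purifies $\rho$, together with the analogous formula for CQ channels with shared randomness.
For finite-dimensional $\sys E$, they also obtained a regularized formula for quantum inputs with shared randomness.
Their achievability proof exchanges codes and jamming states by a minimax theorem, applies one-shot coding bounds, and evaluates these with the generalized asymptotic equipartition property (AEP) of Fang, Fawzi, and Fawzi~\cite{FFF}.
Infinite-dimensional jammers require a further approximation at each blocklength.

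In this paper, we replace that chain by a direct argument.
Fix the sender's input, and let $\Phi$ be the resulting channel from $\sys E$ to $\sys{RB}$.
Up to a small perturbation, let $\omega$ be the output of $\Phi$ with the least mutual information, and put $\tau=\omega_{\sys R}\otimes\omega_{\sys B}$.
The standard pinched test $\Pi_n$ of $\omega^{\otimes n}$ against $\tau^{\otimes n}$, with threshold $2^{na}$, satisfies
\begin{equation}\label{eq:idea}
\one-\Pi_n\le\operatorname{poly}(n)\,Z^{\otimes n},
\qquad Z=2^{sa}\,\tau^{s/2}\omega^{-s}\tau^{s/2},\qquad 0<s\le1.
\end{equation}
If $a<I(\sys R:\sys B)_\omega$ and $s$ is small, the minimality of $\omega$ gives $\norm{\Phi^*(Z)}_\infty<1$.
Operator norms multiply under tensor products, so no jamming state, entangled or not, makes the test fail with more than exponentially small probability.
The dimension of $\sys E$ never enters.
We thus obtain all three formulas, including the regularized one, for arbitrary $\sys E$.

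The individual tools are known.
Decoding with the likelihood ratio of the worst channel goes back to classical AVC theory~\cite{BBT,Stiglitz}, and affine lower bounds on entropies play a similar role in entropy accumulation~\cite{DFR}.
The pinched test and the estimate~\eqref{eq:idea} come from the proof of quantum Stein's lemma by Ogawa and Hayashi~\cite{OH}, who evaluate it on an i.i.d.\ state and build on~\cite{Hayashi}.
Multiplicativity of the operator norm is used in~\cite{CYB} to check a hypothesis of the generalized AEP.
We turn the test into a code by position-based coding~\cite{AJW} and Sen's bound for sequential decoding~\cite{Sen} (see also~\cite{OMW}).
Other independence tests have been used to build codes for CQ channels with a classical jammer~\cite{DWH} and for unknown memoryless channels~\cite{WMT}, and channel discrimination against finite-dimensional quantum jammers is studied in~\cite{FCCGH}.
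Our contribution is the observation that the Ogawa--Hayashi test of one suitably chosen state already withstands a quantum jammer.

Section~\ref{sec:prelim} defines the models, states the capacity theorem, and lists the standard facts we use.
Section~\ref{sec:approach} constructs the code.
Sections~\ref{sec:ea} and~\ref{sec:sr} deduce the capacities with shared entanglement and shared randomness, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}
Alice holds $\sys A$, Bob receives $\sys B$, and the jammer Eve holds $\sys E$.
All systems except $\sys E$ are finite-dimensional, and $d_{\sys B}$ denotes the dimension of $\sys B$.
Channels are completely positive trace-preserving maps on trace-class operators, and the adjoint $\Phi^*$ of a channel $\Phi$ acts on bounded operators.
We write $\cN_\sigma=\cN(\cdot\otimes\sigma)$ for a state $\sigma$ on $\sys E$.
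The symbols $H$, $D$, and $I$ denote entropy, relative entropy, and mutual information, in bits.

For a channel $\cT_{\sys A\to\sys B}$, define
\begin{align}
I(\rho,\cT)&\coloneqq I(\sys R:\sys B)_{(\id\otimes\cT)(\proj\rho)},
\qquad \ket\rho_{\sys{RA}}=\sum_i\sqrt\rho\,\ket i\otimes\ket i,\\
\chi(\mu,\cT)&\coloneqq H\Bigl(\sum_\varphi\mu(\varphi)\cT(\varphi)\Bigr)-\sum_\varphi\mu(\varphi)H(\cT(\varphi)).
\end{align}
Here $\rho$ is a state on $\sys R\cong\sys A$, and $\mu$ is an \emph{ensemble}, that is, a finitely supported distribution on the states of $\sys A$.
A channel is \emph{CQ} if it first measures $\sys A$ in a fixed basis $\{\ket x\}$.
We then regard distributions $p$ on the letters $x$ as ensembles of the states $\proj x$.

\paragraph{Codes and capacities.}
In a code of size $M$ and blocklength $n$, Alice and Bob share either a pure entangled state (EA) or a random variable (SR).
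Alice maps a message $m\in\{1,\dots,M\}$ and her share to $\sys A^n$.
Bob guesses $m$ by measuring $\sys B^n$ and his share.
Eve knows the code, and supplies a state on $\sys E^n$ that is independent of the message and of the shared resource.
This state has the form $\sigma^{\otimes n}$ in the compound model, is separable across uses in the AVC model, and is unrestricted in the FQAVC model.
The \emph{error} of the code is the supremum, over Eve's allowed states, of the error probability for a uniform message.

For $*\in\{\EA,\SR\}$ and $\type\in\{\mathrm{comp},\mathrm{avc},\mathrm{fqavc}\}$, let $M^*_{\type}(n,\epsilon)$ be the largest size of a code with blocklength $n$ and error at most $\epsilon$.
The capacity $C^*_{\type}(\cN)$ is the supremum of the rates $r\ge0$ that admit codes of size $\lceil2^{nr}\rceil$ with error tending to zero.

\begin{theorem}\label{thm:main}
Let $\cN_{\sys{AE}\to\sys B}$ be a channel with $\sys A$ and $\sys B$ finite-dimensional and $\sys E$ arbitrary.
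Let $\epsilon\in(0,1)$ and $\type\in\{\mathrm{comp},\mathrm{avc},\mathrm{fqavc}\}$. Then
\begin{equation}\label{eq:ea}
C^{\EA}_{\type}(\cN)=\lim_{n\to\infty}\frac1n\log M^{\EA}_{\type}(n,\epsilon)
=\adjustlimits\sup_\rho\inf_\sigma I(\rho,\cN_\sigma)
=\adjustlimits\inf_\sigma\sup_\rho I(\rho,\cN_\sigma).
\end{equation}
If $\cN$ is CQ, then
\begin{equation}\label{eq:cq}
C^{\SR}_{\type}(\cN)=\lim_{n\to\infty}\frac1n\log M^{\SR}_{\type}(n,\epsilon)
=\adjustlimits\sup_p\inf_\sigma\chi(p,\cN_\sigma)
=\adjustlimits\inf_\sigma\sup_p\chi(p,\cN_\sigma).
\end{equation}
For general $\cN$, with $\mu$ ranging over ensembles on $\sys A^n$,
\begin{equation}\label{eq:qq}
C^{\SR}_{\mathrm{fqavc}}(\cN)=\lim_{n\to\infty}\frac{q_n}n=\sup_{n\ge1}\frac{q_n}n,
\qquad
q_n\coloneqq\adjustlimits\inf_{\sigma_{\sys E^n}}\sup_\mu\chi\bigl(\mu,\cN^{\otimes n}(\cdot\otimes\sigma_{\sys E^n})\bigr).
\end{equation}
\end{theorem}

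\paragraph{Standard facts.}
The code construction uses two textbook inequalities.
The first is monotonicity of $D$ under partial trace~\cite{Wilde}.
The second is the L\"owner--Heinz inequality~\cite{Bhatia}, in the form
\begin{equation}\label{eq:lh}
0<X\le Y\quad\Longrightarrow\quad Y^{-s}\le X^{-s}\qquad(0\le s\le1).
\end{equation}
As in~\cite{CYB}, the converses use Fano's inequality, the Holevo bound, and the strong converses for a fixed finite-dimensional channel $\cT$ without a jammer.
The latter state that codes for $\cT^{\otimes n}$ of sizes $M_n$ and average error at most $\epsilon<1$ satisfy
\begin{equation}\label{eq:sc}
\limsup_{n\to\infty}\frac1n\log M_n\le
\begin{cases}
\sup_\rho I(\rho,\cT)&\text{for EA codes~\cite{GW}},\\
\sup_p\chi(p,\cT)&\text{for deterministic codes, if $\cT$ is CQ~\cite{ON,Winter}}.
\end{cases}
\end{equation}

Finally, the order of optimization in the capacity formulas is immaterial.
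Let $f(x,\cT)$ be a real function of a channel $\cT_{\sys A\to\sys B}$ and of a point $x$ in a convex subset of a normed space.
Suppose that $f$ is concave and continuous in $x$, convex in $\cT$, and continuous in $\cT$ uniformly in $x$. Then
\begin{equation}\label{eq:swap}
\adjustlimits\sup_x\inf_\sigma f(x,\cN_\sigma)=\adjustlimits\inf_\sigma\sup_x f(x,\cN_\sigma).
\end{equation}
Indeed, by the uniform continuity, neither side changes if the convex set $\{\cN_\sigma\}_\sigma$ is replaced by its closure, which is compact.
Sion's theorem~\cite{Sion} permits the exchange for any separately continuous concave-convex function on two convex sets, one of which is compact.
We apply~\eqref{eq:swap} to $I(\rho,\cT)$, $\chi(p,\cT)$, and $\chi(\mu,\cT)$, with the $\ell^1$ norm on distributions.
Their concavity and convexity are standard~\cite{Wilde}.
The continuity conditions hold because entropy is bounded and uniformly continuous in finite dimensions.

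\section{The least favorable state approach}\label{sec:approach}
Fix a state $\psi_{\sys{RA}}$, pure or mixed, with marginal $\rho=\psi_{\sys R}$.
After restricting $\sys R$ to the support of $\rho$, we may assume that $\rho>0$.
Define
\begin{equation}
\Phi(\sigma)\coloneqq(\id_{\sys R}\otimes\cN)(\psi_{\sys{RA}}\otimes\sigma_{\sys E}),
\qquad I_{\min}(\psi)\coloneqq\inf_\sigma I(\sys R:\sys B)_{\Phi(\sigma)}.
\end{equation}
The map $\Phi$ is a channel from $\sys E$ to $\sys{RB}$, and each of its output states has marginal $\rho$ on $\sys R$.

\begin{theorem}\label{thm:code}
Let $0\le r<I_{\min}(\psi)$ and $M=\lceil2^{nr}\rceil$.
Suppose that Alice and Bob share $M$ copies of $\psi^{\otimes n}$, with Bob holding the $\sys R$ systems, and that Alice transmits $m$ by sending her part of the $m$th copy through $\cN^{\otimes n}$.
There is $c>0$ such that, for all large $n$, Bob has a measurement that errs with probability at most $2^{-cn}$ for every message and every state on $\sys E^n$.
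\end{theorem}

The proof uses two lemmas.
The first finds a state whose log-likelihood ratio has a large mean whatever Eve does in one channel use.

\begin{lemma}\label{lem:state}
For every $a<I_{\min}(\psi)$, there is a state $\omega_{\sys{RB}}>0$ such that
\begin{equation}\label{eq:mean}
\inf_\sigma\tr[\Phi(\sigma)L]>a,\qquad\text{where }L\coloneqq\log\omega-\log(\rho\otimes\omega_{\sys B}).
\end{equation}
\end{lemma}
\begin{proof}
Let $\pi=\one_{\sys B}/d_{\sys B}$ and $\lambda\in(0,1)$, and let $\cK$ be the closure of the set of states $(1-\lambda)\Phi(\sigma)+\lambda\,\rho\otimes\pi$.
It is compact and convex.
Its elements have marginal $\rho$ and are bounded below by $\lambda\,\rho\otimes\pi>0$.
Let $\omega$ minimize $I(\sys R:\sys B)$ on $\cK$.
By uniform continuity of the mutual information, we can fix $\lambda$ so small that $I(\sys R:\sys B)_\omega>a$.

The derivative of $H$ at a state $\nu>0$ in a traceless direction $\Delta$ is $-\tr[\Delta\log\nu]$.
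Minimality of $\omega$ therefore gives, for every $\theta\in\cK$,
\begin{equation}
0\le\frac{\mathrm d}{\mathrm dt}\Big|_{t=0}I(\sys R:\sys B)_{\omega+t(\theta-\omega)}
=\tr[(\theta-\omega)L]=\tr[\theta L]-I(\sys R:\sys B)_\omega.
\end{equation}
Take $\theta=(1-\lambda)\Phi(\sigma)+\lambda\,\rho\otimes\pi$.
Since $\tr[(\rho\otimes\pi)L]=D(\pi\Vert\omega_{\sys B})-D(\rho\otimes\pi\Vert\omega)\le0$, we obtain
$(1-\lambda)\tr[\Phi(\sigma)L]\ge I(\sys R:\sys B)_\omega\ge0$.
Hence $\tr[\Phi(\sigma)L]\ge I(\sys R:\sys B)_\omega>a$ for all $\sigma$.
\end{proof}

The second lemma shows that the pinched test of this state works for any number of uses.

\begin{lemma}\label{lem:test}
For every $a<I_{\min}(\psi)$, there are $\kappa\in(0,1)$ and projectors $\Pi_n$ on $\sys R^n\sys B^n$, $n\ge1$, such that
\begin{align}
\tr[(\one-\Pi_n)\,\Phi^{\otimes n}(\sigma)]&\le(n+1)^{d_{\sys R}+d_{\sys B}}\kappa^n
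&&\text{for all states $\sigma$ on $\sys E^n$},\label{eq:miss}\\
\tr[\Pi_n\,(\rho^{\otimes n}\otimes\beta)]&\le2^{-na}
&&\text{for all states $\beta$ on $\sys B^n$}.\label{eq:false}
\end{align}
\end{lemma}
\begin{proof}
Take $\omega$ and $L$ from Lemma~\ref{lem:state}, and put $\tau=\rho\otimes\omega_{\sys B}$.
As $s\to0$, we have in operator norm
\begin{equation}
Z\coloneqq2^{sa}\,\tau^{s/2}\omega^{-s}\tau^{s/2}=\one-s\,(\ln2)(L-a\one)+O(s^2).
\end{equation}
By~\eqref{eq:mean}, we can fix $s\in(0,1]$ such that $\kappa\coloneqq\sup_\sigma\tr[Z\,\Phi(\sigma)]<1$.
The positive operator $\Phi^*(Z)$ has norm $\kappa$, so every state $\sigma$ on $\sys E^n$ satisfies
\begin{equation}\label{eq:tensor}
\tr[Z^{\otimes n}\,\Phi^{\otimes n}(\sigma)]=\tr[\Phi^*(Z)^{\otimes n}\,\sigma]\le\kappa^n.
\end{equation}

Let $\{P_i\}$ and $\{Q_j\}$ be the spectral projectors of $\rho^{\otimes n}$ and $\omega_{\sys B}^{\otimes n}$, and define the pinching
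\begin{equation}
\cP(X)\coloneqq\sum_{i,j}(P_i\otimes Q_j)X(P_i\otimes Q_j).
\end{equation}
By counting types, it has $v\le(n+1)^{d_{\sys R}+d_{\sys B}}$ blocks.
If the unitary $U$ acts as a different $v$th root of unity on each block, then $\cP(X)=\frac1v\sum_{k=0}^{v-1}U^kXU^{-k}$.
Thus $\hat\omega\coloneqq\cP(\omega^{\otimes n})\ge\omega^{\otimes n}/v$.
The operator $\tau_n\coloneqq\tau^{\otimes n}$ is a scalar on each block, so it commutes with $\hat\omega$.
Let $\Pi_n$ be the spectral projector of
\begin{equation}
G\coloneqq\tau_n^{-1/2}\,\hat\omega\,\tau_n^{-1/2}>0
\end{equation}
for the eigenvalues that are at least $2^{na}$.
By the definition of $\Pi_n$, commutativity, and~\eqref{eq:lh},
\begin{equation}
\one-\Pi_n\le2^{nsa}G^{-s}=2^{nsa}\,\tau_n^{s/2}\hat\omega^{-s}\tau_n^{s/2}\le v^sZ^{\otimes n}.
\end{equation}
Together with~\eqref{eq:tensor}, this proves~\eqref{eq:miss}.

For~\eqref{eq:false}, note that $\Pi_n\le2^{-na}G$.
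The marginal of $\hat\omega$ on $\sys B^n$ is $\sum_jQ_j\omega_{\sys B}^{\otimes n}Q_j=\omega_{\sys B}^{\otimes n}$, and therefore
\[
\tr[G\,(\rho^{\otimes n}\otimes\beta)]
=\tr\Bigl[\hat\omega\,\Bigl(\one_{\sys R^n}\otimes(\omega_{\sys B}^{\otimes n})^{-1/2}\beta\,(\omega_{\sys B}^{\otimes n})^{-1/2}\Bigr)\Bigr]
=\tr\beta=1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:code}]
Choose $a$ with $r<a<I_{\min}(\psi)$, and take $\Pi_n$ from Lemma~\ref{lem:test}.
Let $\sys R_j^n$ be Bob's part of the $j$th copy, and let $\Pi^{(j)}$ be $\Pi_n$ acting on $\sys R_j^n\sys B^n$.
Bob performs the projective measurements $\{\Pi^{(j)},\one-\Pi^{(j)}\}$ for $j=1,\dots,M$ in turn.
He outputs the first $j$ with outcome $\Pi^{(j)}$, or an arbitrary message if there is none.

Fix the message $m$ and Eve's state $\sigma$.
Before Bob measures, his state on $\sys R_m^n\sys B^n$ is $\Phi^{\otimes n}(\sigma)$.
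For $j\ne m$, his state on $\sys R_j^n\sys B^n$ is $\rho^{\otimes n}\otimes\beta$, where $\beta$ is the marginal of $\Phi^{\otimes n}(\sigma)$ on $\sys B^n$.
Let the unit vector $\xi_0$ purify his entire state.
Put $F_j=\one-\Pi^{(j)}$ for $j<m$, put $F_m=\Pi^{(m)}$, and let $\xi_j=F_j\xi_{j-1}$.
Bob succeeds with probability at least $\norm{\xi_m}^2$.
The two summands in
\begin{equation}
\xi_0-\xi_j=(\one-F_j)\xi_0+F_j(\xi_0-\xi_{j-1})
\end{equation}
are orthogonal.
Induction on $j$, Lemma~\ref{lem:test}, and $m-1\le2^{nr}$ then give
\begin{equation}
\norm{\xi_0-\xi_m}^2\le\sum_{j=1}^m\norm{(\one-F_j)\xi_0}^2
\le2^{-n(a-r)}+(n+1)^{d_{\sys R}+d_{\sys B}}\kappa^n.
\end{equation}
The error probability is at most $1-\norm{\xi_m}^2\le2(1-\norm{\xi_m})\le2\norm{\xi_0-\xi_m}$.
This decays exponentially in $n$, uniformly in $m$ and $\sigma$.
\end{proof}

\section{Entanglement-assisted capacity}\label{sec:ea}
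We now prove~\eqref{eq:ea}.
Its last two expressions agree by~\eqref{eq:swap}, and we denote their value by $I_{\mathrm{adv}}$.

\subsection{Converse bound}\label{sec:ea:converse}
All three models allow Eve to supply $\sigma^{\otimes n}$.
A code with error at most $\epsilon$ therefore has average error at most $\epsilon$ on $\cN_\sigma^{\otimes n}$ for every $\sigma$.
Applying~\eqref{eq:sc} and taking the infimum over $\sigma$ gives
\begin{equation}
C^{\EA}_{\type}(\cN)\le\limsup_{n\to\infty}\frac1n\log M^{\EA}_{\type}(n,\epsilon)
\le\adjustlimits\inf_\sigma\sup_\rho I(\rho,\cN_\sigma)=I_{\mathrm{adv}}.
\end{equation}

\subsection{Achievability bound}\label{sec:ea:direct}
Rate zero is always achievable, so let $0<r<I_{\mathrm{adv}}$.
Choose $\rho$ with $\inf_\sigma I(\rho,\cN_\sigma)>r$.
Theorem~\ref{thm:code} with $\psi=\proj\rho$ gives EA codes of size $\lceil2^{nr}\rceil$ with vanishing error in the FQAVC model, and hence in all three models.
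Both $C^{\EA}_{\type}(\cN)$ and $\liminf_n\frac1n\log M^{\EA}_{\type}(n,\epsilon)$ are thus at least $r$.
This proves~\eqref{eq:ea}.

\section{Shared-randomness-assisted capacities}\label{sec:sr}
For an ensemble $\mu$ supported on states $\varphi_x$, take
\begin{equation}
\psi_{\sys{RA}}=\sum_x\mu(\varphi_x)\proj x_{\sys R}\otimes\varphi_x,
\qquad\text{so that}\quad I_{\min}(\psi)=\inf_\sigma\chi(\mu,\cN_\sigma).
\end{equation}
Each copy of $\psi$ can be made from a shared random label $x$: Alice prepares $\varphi_x$, and Bob prepares $\ket x$.
The code of Theorem~\ref{thm:code} is then an SR code.
Hence SR codes achieve, with vanishing error for every message and every jamming state, all rates
\begin{equation}\label{eq:sr:direct}
0\le r<\adjustlimits\sup_\mu\inf_\sigma\chi(\mu,\cN_\sigma).
\end{equation}

\subsection{Classical-quantum channels}
\paragraph{Strong converse.}
On a fixed channel $\cN_\sigma^{\otimes n}$, the shared randomness and Alice's input strings can be fixed without increasing the average error.
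The argument of Section~\ref{sec:ea:converse}, with the second case of~\eqref{eq:sc}, gives the upper bound $\inf_\sigma\sup_p\chi(p,\cN_\sigma)$.

\paragraph{Achievability.}
As in Section~\ref{sec:ea:direct}, the codes in~\eqref{eq:sr:direct} give the lower bound $\sup_p\inf_\sigma\chi(p,\cN_\sigma)$.
The two bounds agree by~\eqref{eq:swap}, which proves~\eqref{eq:cq}.

\subsection{General quantum channels}
\paragraph{Weak converse.}
Consider an SR code for the FQAVC with size $M$, blocklength $n$, and error $\epsilon_n$.
For each state on $\sys E^n$, some value of the shared randomness has average error at most $\epsilon_n$.
Fano's inequality and the Holevo bound, followed by the infimum over Eve's state, give $(1-\epsilon_n)\log M\le q_n+1$.
Therefore $C^{\SR}_{\mathrm{fqavc}}(\cN)\le\liminf_nq_n/n$.

\paragraph{Achievability.}
Fix $k$, and regard $\cN^{\otimes k}$ as one channel with jammer system $\sys E^k$.
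By~\eqref{eq:sr:direct} and~\eqref{eq:swap} for this channel, every nonnegative rate below $q_k$ per block of $k$ uses is achievable.
Given $n$ uses of $\cN$, code over $\lfloor n/k\rfloor$ blocks.
On the remaining uses, Alice sends a fixed state and Bob discards the output, which only replaces Eve's state by a marginal.
This shows that $C^{\SR}_{\mathrm{fqavc}}(\cN)\ge q_k/k$.
Altogether,
\begin{equation}
\sup_{k\ge1}\frac{q_k}k\le C^{\SR}_{\mathrm{fqavc}}(\cN)\le\liminf_{n\to\infty}\frac{q_n}n.
\end{equation}
This proves~\eqref{eq:qq}, including the existence of the limit, and completes the proof of Theorem~\ref{thm:main}.\qed

\begin{remark}
We have not used the one-shot minimax identity of~\cite[Theorem~1]{CYB}.
In terms of errors, it says that the infimum worst-case error of SR or EA codes of size $M$ equals the supremum over $\sigma$ of their infimum error on $\cN_\sigma$.
The argument given there extends to arbitrary $\sys E$ through~\eqref{eq:swap}.
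Identify each code with its success probability, an affine function $x$ of the channel, and set $f(x,\cT)=x(\cT)$.
These functions are $1$-Lipschitz in the diamond norm, and they form a convex set because the shared resource can select a code at random.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
For a finite-dimensional sender and receiver, the pinched test of one least favorable state yields codes that achieve the assisted capacities in Theorem~\ref{thm:main}.
Compared with a coding proof for a known memoryless channel, the only additions are the first-order condition in Lemma~\ref{lem:state} and the norm estimate~\eqref{eq:tensor}.
The latter accounts for both the entanglement and the dimension of the jammer.

We have not optimized the error exponent, and the codes consume exponentially many copies of the shared state.
The argument also does not decide when the regularization in~\eqref{eq:qq} can be removed.

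\end{document}
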